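# A Data-Rate Theorem for Resilient Output Containment in the Full-Dimensional Hull of Leaders with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the bit rate needed for output containment of heterogeneous linear multiagent systems when the followers do not know the leader model $(S,R)$. The agents communicate over a known digraph with acknowledged finite-rate links. They face denial-of-service (DoS) attacks, unbounded actuation attacks with bounded derivative, and falsification at up to $f$ nodes and links. Let $\gamma_1\ge\dots\ge\gamma_p\ge0$ be the growth exponents of the singular values of $Re^{St}$, and let $H=\sum_{j<k}(\gamma_j-\gamma_k)/\ln2$. First, we show that asymptotic containment is achievable whenever the smallest cut capacity left by the attackers exceeds $H$. This requires standard conditions on the followers, a redundancy condition on the graph, and leaders in general position spanning a full-dimensional hull. Second, if that capacity is below $H$ and the dominant part of $S$ is cyclic, which is the generic case, then every protocol diverges exponentially for an open set of initial states and almost every orientation of the output frame. The optimal divergence exponent is also found. Third, for observable models with simple eigenvalues, and under corresponding assumptions, convergence to a fixed convex combination of the leaders has the larger threshold $p\operatorname{tr}S/\ln2$. Thus the cost of containment is set by the gaps between the growth exponents, and it can vanish for exponentially unstable leaders.

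## I. Introduction

Containment control drives the outputs of followers into the convex hull of the outputs of several leaders [2]. When the leader model is unknown, the usual remedy is a distributed observer that reconstructs it [3]. Cui et al. [1] placed such observers on a twin layer (TL) and used a local controller on the cyber-physical layer (CPL). They studied bounded containment errors under DoS, false-data injection (FDI), camouflage and actuation attacks. Their leaders may diverge exponentially, so the model error has to decay faster than the leaders grow, even during a DoS campaign. Recent work avoids model reconstruction for bounded leaders [4].

The TL in [1] exchanges real numbers and is assumed immune to falsification. Its model observer can therefore outrun any leader, under any DoS fraction below one, by raising a gain. A digital TL has no such freedom. This raises a basic question: *how much information must survive the attacks for containment to be possible?*

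For stabilization and estimation of a known linear system, the answer is the sum of the unstable exponents [5], [6]. Entropy notions extend this to set invariance, networks and estimation [7]–[9]. Trade-offs between bit rate and DoS are known for stabilization [10] and consensus [11]. These results do not treat an unknown, expanding target set, and we are not aware of an earlier data-rate theorem for containment.

The answer here has a different form. In the plane, the hull typically has length $e^{\gamma_1t}$ and width $e^{\gamma_2t}$. A follower must know its direction within an angle $e^{-(\gamma_1-\gamma_2)t}$, and nothing else requires a positive rate. Our contributions are as follows.

1. We identify the threshold $H$ and compare it with an explicit cut capacity $c^*$. Under Assumptions 1–5 below, $c^*>H$ is sufficient (Theorem 3). For a cyclic dominant part, $c^*<H$ makes every protocol fail for almost every output orientation, on an open set of initial states (Theorem 4). Together these theorems also give the optimal divergence exponent.
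2. No part of the TL is trusted. For asymptotic containment under our redundancy assumption, a compromised node or link costs no more capacity than a deleted one. The settling time may depend on the attack.
3. For observable models with simple eigenvalues, the fixed-weight objective of [1, Definition 4] has threshold $p\operatorname{tr}S/\ln2$ (Theorem 5). For the leaders of [1, Example 1], this is about $2.89$ bit/s, while $H=0$.

The network protocol uses time-expanded network coding [12], the frontier argument of [13], voting over paths [18], and Helly's theorem as in Byzantine vector agreement [19]. Correcting every falsified block is a harder problem, for which cut-set bounds need not be tight [14], [15]. We allow finitely many wrong blocks and use a delayed audit. This is related to the side channel of [16] and the dispute control of [17].

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_j(\cdot)$ is the $j$th largest singular value, and $B^+$ is the pseudoinverse. We write $\partial=d/dt$. The letters $K$ and $\delta$ denote positive constants that may change between occurrences, and $a\asymp b$ means $a/K\le b\le Ka$. A square matrix is *cyclic* if its minimal and characteristic polynomials agree.

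## II. Preliminaries

### A. Graph Theory

The digraph $\mathcal G=(\mathcal V,\mathcal E)$ has followers $\mathcal F$ and leaders $\mathcal L$. Leaders have no incoming links. Paths are directed and simple. A path *avoids* $\mathcal C\subset\mathcal V\cup\mathcal E$ if none of its nodes or links belongs to $\mathcal C$.

### B. Lemmas and Definitions

**Lemma 1.** Let $S\in\mathbb R^{q\times q}$, and let $R\in\mathbb R^{p\times q}$ have rank $p$. There exist $\nu\in[p,q]$ and a surjection $P\in\mathbb R^{\nu\times q}$ with $PS=S_dP$ such that, as $t\to\infty$,
$$Re^{St}=Y(t)\big(P+o(1)\big),\qquad Y(t)=Ge^{\Gamma t}Z_0e^{\Omega t}=Y(0)e^{S_dt}.\tag{1}$$
Here $\Gamma=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_p)$ consists of real parts of eigenvalues of $S$, $Z_0$ has rank $p$, and $\Omega$ has purely imaginary spectrum. Also $G=\Pi U$, with $\Pi$ a permutation and $U$ unit lower triangular. Both $\sigma_j(Y(t))$ and $\sigma_j(Re^{St})$ equal $e^{\gamma_jt+O(\ln t)}$.

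**Proof.** Let $S_{\rm re}$ act as $\operatorname{Re}\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$ of $S$. It is a real polynomial in $S$. Decompose a nonzero row vector along the left eigenspaces of $S_{\rm re}$. Call the largest eigenvalue present its *exponent*, and the corresponding component its *leading part*.

The row vectors $a$ for which $aR$ has exponent at most $\gamma$, together with $0$, form a subspace increasing with $\gamma$. Choose a basis $a_1,\dots,a_p$ adapted to these subspaces, with nonincreasing exponents $\gamma_j$, and let $G^{-1}$ have rows $a_j$. Multiplying $G^{-1}$ on the left by an invertible upper triangular matrix preserves adaptedness. By the pivoted LU factorization we may therefore take $G=\Pi U$.

Write $G^{-1}R=R_1+R_2$, where $R_1$ collects the leading parts of the rows. Adaptedness gives $\operatorname{rank}R_1=p$. Moreover, $R_1S_{\rm re}=\Gamma R_1$ and $e^{-\Gamma t}R_2e^{St}=O(e^{-\delta t})$.

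Let the rows of $P$ be a basis of the smallest $S$-invariant row space containing the rows of $R_1$. Define $Z_0,S_d,\Omega$ by $R_1=Z_0P$, $PS=S_dP$ and $P(S-S_{\rm re})=\Omega P$. Then
$$R_1e^{St}=e^{\Gamma t}Z_0e^{\Omega t}P=Z_0e^{S_dt}P.$$
The matrix $Z(t)=Z_0e^{\Omega t}$ and its right inverse $Z^\sharp(t)=e^{-\Omega t}Z_0^+$ are polynomially bounded. Hence
$$Re^{St}=Y(t)\big(P+Z^\sharp(t)e^{-\Gamma t}R_2e^{St}\big),$$
which proves (1). The same polynomial bounds give the singular values. ∎

**Definition 1.** We call $S_d$ the *dominant part* and $\nu$ the *dominant order*. For $\varepsilon\ge0$, put $g_j=\max(\gamma_j,\varepsilon)$, $\Gamma_\varepsilon=\operatorname{diag}(g_j)$ and
$$H_\varepsilon(S,R)=\frac1{\ln2}\sum_{1\le j<k\le p}(g_j-g_k).$$
The *containment entropy* is $H=H_0$.

**Remark 1.** For almost every $(S,R)$, the eigenvalues are simple, only conjugate eigenvalues share a real part, and the first $p$ columns of $R$ in ordered real modal coordinates are independent. Then the $\gamma_j$ are the $p$ largest real parts and $S_d$ is cyclic. Also $\nu=p$, unless index $p$ splits a conjugate pair, in which case $\nu=p+1$. □

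The next estimate is standard in the analysis of symmetric spaces [20].

**Lemma 2.** Let $\Sigma=\operatorname{diag}(s_1\ge\dots\ge s_p>0)$. The set $\mathcal A$ of orthogonal matrices $O$ with $\|\Sigma^{-1}O\Sigma\|\le K$ has Haar measure at most $K'\prod_{j<k}s_k/s_j$, where $K'$ depends only on $K$ and $p$.

**Proof.** Let $\mathcal T$ be the set of upper triangular matrices with diagonal entries in $[1,2]$ and other entries in $[-1,1]$. By uniqueness of the QR factorization, $\mathcal B\mapsto\operatorname{Leb}(\mathcal B\mathcal T)$ is a finite, nonzero, left-invariant measure on the orthogonal group. It is thus a multiple of Haar measure. The matrices $\Sigma^{-1}T\Sigma$, $T\in\mathcal T$, are bounded independently of $\Sigma$. So every matrix in $\mathcal A\mathcal T$ has bounded entries, and its $(k,j)$ entry is $O(s_k/s_j)$ for $j<k$. The volume of this box gives the bound. ∎

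## III. System Setup and Problem Statement

### A. MAS Group Model

The leaders and followers obey
$$\dot x_k=Sx_k,\quad y_k=Rx_k\in\mathbb R^p,\qquad k\in\mathcal L,$$
$$\dot x_i=A_ix_i+B_i(u_i+\chi_i),\quad y_i=C_ix_i\in\mathbb R^p,\qquad i\in\mathcal F.$$
Leader $k$ knows $(S,R)$ and its own initial state. Follower $i$ knows $(A_i,B_i,C_i)$ and measures $x_i$. It learns about the leaders only through the TL. All agents share a clock and know the graph, the link parameters and the attack budgets.

Time is divided into slots of length $h$. In each slot, link $\ell$ carries one packet of $b_\ell\ge1$ bits. As in [10], the sender is told whether the packet was denied. A *protocol* is any collection of deterministic causal rules for packets and inputs. Memory and computation are unrestricted.

**Assumption 1.** The eigenvalues of $S$ have nonnegative real parts, and $\operatorname{rank}R=p$.

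**Assumption 2.** Each $(A_i,B_i)$ is stabilizable, and $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&0\end{bmatrix}$ has full row rank at every eigenvalue $\lambda$ of $S$.

### B. Attack Descriptions

1) *DoS attacks.* On link $\ell$, at most $T_0+n/\tau_\ell$ of any $n$ consecutive slots are denied, where $T_0\ge1$ and $\tau_\ell>1$. Different links may be attacked at different times. The guaranteed rate is
$$c_\ell=(1-1/\tau_\ell)\,b_\ell/h.$$

2) *FDI and camouflage attacks.* A fixed unknown set $\mathcal C_0\subset\mathcal V\cup\mathcal E$ with $|\mathcal C_0|\le f$ is compromised. Its nodes and links may send anything or nothing, with full knowledge of the system. A compromised leader is a camouflage attacker. Agents outside $\mathcal C_0$ are *normal*.

3) *Actuation attacks.* Every follower may be subject to a signal $\chi_i$.

**Assumption 3.** Each $\chi_i$ is Lipschitz, with an unknown constant. It may be unbounded.

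**Assumption 4.** After any set of at most $(\nu+2)f$ nodes and links is deleted, every remaining follower is reachable from at least $\nu+1$ remaining leaders.

**Assumption 5.** Any $\nu+1$ of the vectors $Px_k(0)$ of normal leaders are affinely independent.

Assumption 5 holds for almost all initial states. When $f=0$ and $\nu=p$, Assumption 4 asks for $p+1$ leaders, the fewest that can span a full-dimensional hull.

### C. Problem Statement

Let $\operatorname{Co}(t)$ be the convex hull of the outputs of the normal leaders, and let $e_i(t)=\operatorname{dist}(y_i(t),\operatorname{Co}(t))$.

**Problem.** Find a protocol under which $e_i(t)\to0$ for every normal follower and every admissible attack.

The *residual capacity* of the TL is
$$c^*=\min_{|\mathcal C|\le f}\ \ \min_{\emptyset\ne\mathcal U\subset\mathcal F\setminus\mathcal C}\ \ \sum_{\substack{\ell=(u,v)\in\mathcal E\setminus\mathcal C\\u\notin\mathcal U\cup\mathcal C,\ v\in\mathcal U}}c_\ell.\tag{2}$$

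## IV. Main Results

We first encode the leader model at any rate above $H_\varepsilon$, and then deliver the code at any rate below $c^*$. A local controller turns the decoded data into containment. The last two subsections prove the converse and treat fixed weights.

### A. Encoders for the Leader Dynamics

**Theorem 1.** Let Assumption 1 hold and let $c>H_\varepsilon(S,R)$. The leaders can form a common infinite bit string $\mathbf b$ with the following property. For all large integers $n$, a decoder independent of $(S,R)$ obtains from the first $\lfloor cn\rfloor$ bits a matrix $\hat S_n=S_d+O(e^{-\delta n})$ and a smooth function $\hat Y_n$ such that, for each $m\ge0$,
$$\sup_{|t-n|\le1}\big\|e^{-\Gamma_\varepsilon t}G^{-1}\partial^m(\hat Y_n-Y)(t)\big\|=O(e^{-\delta n}).\tag{3}$$

**Proof.** Choose rationals $\beta_1>\dots>\beta_p$ with
$$\beta_j-\beta_k>\frac{g_j-g_k}{\ln2}\quad(j<k),\qquad\bar\beta:=\sum_{j<k}(\beta_j-\beta_k)<c.$$
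Let $L$ be a large integer with every $L\beta_j$ an integer, and put $D=\operatorname{diag}(2^{L\beta_j})$.

By integer row operations, every unit lower triangular matrix factors as $JF$. Both factors are unit lower triangular, $J$ is integral, and the entries of $F$ below the diagonal lie in $[0,1)$. Define recursively
$$U=J_0F_0,\qquad D^{-1}F_{r-1}D=J_rF_r,$$
$$U_r=J_0(DJ_1D^{-1})\cdots(D^rJ_rD^{-r}).$$
Then $U^{-1}U_r=D^rF_r^{-1}D^{-r}$. The entries of $F_r^{-1}$ are bounded in terms of $p$, so
$$(U^{-1}U_r)_{kj}=O\big(2^{-rL(\beta_j-\beta_k)}\big),\qquad j<k.\tag{4}$$
For $r\ge1$, the identity $J_r=D^{-1}F_{r-1}DF_r^{-1}$ gives $|(J_r)_{kj}|\le K2^{L(\beta_j-\beta_k)}$, with $K$ depending only on $p$.

The string starts with a self-delimiting header. This contains $\nu,\Pi,L,\beta,J_0$ and the integer parts of the entries of $\Gamma,Z_0,\Omega,S_d$. Block $r\ge1$ contains $J_r$ and the $r$th binary digit of each of those entries. A block takes $L\bar\beta+O(1)$ bits, where the overhead is independent of $L$. Fix $L$ so that this is less than $cL$. For large $n$, the first $\lfloor cn\rfloor$ bits then include $r=\lceil n/L\rceil$ blocks.

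Let hats denote truncation after $r$ digits. Take $\hat S_n=\hat S_d$ and
$$\hat Y_n(t)=\Pi U_re^{\hat\Gamma t}\hat Z_0e^{\hat\Omega t}.$$
Then
$$e^{-\Gamma_\varepsilon t}G^{-1}\hat Y_n(t)=\big[e^{-\Gamma_\varepsilon t}U^{-1}U_re^{\Gamma_\varepsilon t}\big]\,e^{(\hat\Gamma-\Gamma_\varepsilon)t}\hat Z_0e^{\hat\Omega t}.$$
For $|t-n|\le1$, the bracket is $I+O(e^{-\delta n})$ by (4). The truncation errors are at most $2^{-n/L}$, $\Gamma\le\Gamma_\varepsilon$, and $e^{\Omega t}$ is polynomially bounded. By variation of constants and Gronwall's inequality, the remaining product differs from $e^{(\Gamma-\Gamma_\varepsilon)t}Z_0e^{\Omega t}$ by $O(e^{-\delta n})$.

This proves (3) for $m=0$. Differentiating $m$ times only replaces $\hat Z_0$ by $\sum_a\binom ma\hat\Gamma^a\hat Z_0\hat\Omega^{m-a}$, and likewise for $Z_0$. The same estimate applies. ∎

### B. Distribution over an Untrusted Twin Layer

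**Theorem 2.** Let Assumption 4 hold and let $0<c<c^*$. There is a protocol with the following property. For every string $\mathbf b$ common to the normal leaders and every admissible attack, each normal follower's guess at time $t$ of the first $\lfloor ct\rfloor$ bits is correct for all large $t$. The protocol also relays a private string from each leader, at a positive rate, along every path to a follower.

**Proof.** Group the slots into frames of length $\vartheta$, fixed in Step 2. By repeating denied packets, link $\ell$ delivers $c_\ell\vartheta-O(1)$ bits per frame. Missing data from compromised elements are read as zeros.

*Step 1: A slow channel.* For each path from a leader to a follower, reserve two bits per frame on each of its links. This overhead is independent of $\vartheta$. In frame $m$, the leader inserts the $m$th bits of $\mathbf b$ and of its private string. They advance one link per frame.

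Follower $i$ calls a set $\mathcal C$ a *candidate* if $|\mathcal C|\le f$ and $i\notin\mathcal C$. It accepts a value for a bit of $\mathbf b$ if, for some candidate $\mathcal C$, all paths from leaders to $i$ that avoid $\mathcal C$ report that value. The true value is accepted through $\mathcal C_0$. No other value is accepted, because some path avoids $\mathcal C\cup\mathcal C_0$. Thus every normal follower knows bit $m$ with certainty by frame $m+|\mathcal V|$.

*Step 2: A fast channel.* Choose $\kappa>0$ and put $n_\ell=\lceil c_\ell/\kappa\rceil-1$. Let $n^*$ be the minimum (2) with $n_\ell$ in place of $c_\ell$. Take $\kappa$ small and an integer $\Lambda$ large enough that
$$(1-|\mathcal V|/\Lambda)\,\kappa n^*>c.$$
A *round* consists of $\Lambda$ frames. Put $w=(\Lambda-|\mathcal V|)n^*$.

We use finite fields $\mathbb F_2=\mathbb K_0\subset\dots\subset\mathbb K_\Lambda$. Each round transmits the next part of $\mathbf b$, written as a matrix $\mathbf m\in\mathbb K_\Lambda^{w\times s}$. In frame $j$ of a round, link $\ell$ carries $n_\ell$ *coded packets* $(a,z)$, with header $a\in\mathbb K_j^{1\times w}$ and payload $z\in\mathbb K_\Lambda^{1\times s}$. This format also binds falsified packets. A coded packet is *valid* if $z=a\mathbf m$.

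Each normal leader starts the round with the $w$ valid packets whose headers are the unit vectors. In frame $j$, every packet sent by a normal node is a linear combination of all packets it already holds in that round. Suppose frame $j$ uses $N$ coefficients in total. Take them to be $\alpha^{2^0},\dots,\alpha^{2^{N-1}}$, where $\alpha$ has degree $2^N$ over $\mathbb K_{j-1}$, and put $\mathbb K_j=\mathbb K_{j-1}(\alpha)$. No nonzero polynomial over $\mathbb K_{j-1}$ of degree at most one in each variable vanishes at these coefficients.

The fields do not depend on $\vartheta$ or $s$. Choose $s$ so that a payload has between $\kappa\vartheta$ and $\kappa\vartheta+O(1)$ bits. Since $\kappa n_\ell<c_\ell$, everything fits in a frame when $\vartheta$ is large. The message rate exceeds $c$.

*Step 3: The headers have full rank.* Fix a normal follower $i$. The integral max-flow theorem gives $n^*$ paths from normal leaders to $i$ that avoid $\mathcal C_0$ and use each link $\ell$ at most $n_\ell$ times. Launch a copy of each path in each of the first $\Lambda-|\mathcal V|$ frames. This gives $w$ routes that occupy distinct packet positions.

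Initially assign distinct unit headers to the routes. After each frame, assign to each route the header of its latest packet. We claim that these $w$ headers remain independent, provided that packets on the routes are never discarded.

Indeed, after frame $j$ their determinant is a polynomial over $\mathbb K_{j-1}$ in the coefficients of that frame, of degree at most one in each. It equals the preceding determinant when every moving route merely copies its preceding packet. So it is a nonzero polynomial, and its value is nonzero. This holds whatever headers the attackers inject.

Follower $i$ selects $w$ packets with independent headers and solves for $\mathbf m$. The result is correct if all packets it accepted in that round were valid.

*Step 4: A delayed audit.* Divide the rounds into consecutive finite *epochs*. Make them long enough that the slow channel reveals all messages of epoch $m$ before epoch $m+2$ begins. Each follower then checks its stored packets. An epoch is *bad for* $(\ell,j)$ if an invalid packet arrived on $\ell$ in frame $j$ of one of its rounds. Define
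$$N_1=0,\qquad N_j=|\mathcal E|\sum_{j'<j}(N_{j'}+2).$$
Once a receiver has found more than $N_j$ bad epochs for $(\ell,j)$, it replaces all later packets at $(\ell,j)$ by zero packets, which are valid.

A normal receiver therefore accepts invalid packets at $(\ell,j)$ in at most $N_j+2$ epochs. A normal node sends an invalid packet in frame $j$ only after accepting one in an earlier frame of that round. This occurs in at most $N_j$ epochs. Hence packets on uncompromised links between normal nodes are never discarded, as Step 3 requires.

It follows that only finitely many rounds are decoded incorrectly. Each follower overwrites its fast bits by slow bits as these arrive. Once the incorrect rounds have been overwritten, its whole prefix is correct. ∎

The private strings are needed only to locate one interior point.

**Lemma 3.** Under Assumptions 4 and 5, each normal follower can compute points $\xi_n$, by time $n-1$, that are eventually equal to an interior point $\xi$ of
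$$\mathcal P=\operatorname{conv}\{Px_k(0):k\text{ normal}\}.$$

**Proof.** The follower learns $\nu$ from the header through the slow channel. Leader $k$ encodes $Px_k(0)$ in its private string, interleaving the coordinates. Each coordinate is sent as a unary bound followed by its sign and binary digits. It is estimated as zero until the unary part ends. Thus every string, even a false one, gives convergent estimates.

Call a candidate $\mathcal C$ *consistent* if, for each leader, all its paths to $i$ that avoid $\mathcal C$ have agreed so far. Let $\mathcal P_n(\mathcal C)$ be the convex hull of the estimates received along these paths. The family of consistent candidates decreases and always contains $\mathcal C_0$, so it is eventually constant. Its polytopes converge to limits $\mathcal P_\infty(\mathcal C)$, with $\mathcal P_\infty(\mathcal C_0)\subset\mathcal P$.

Take any $\nu+1$ permanently consistent candidates. By Assumption 4, some $\nu+1$ leaders have paths to $i$ avoiding all of them and $\mathcal C_0$. These paths report true data. By Assumption 5, the corresponding limit polytopes contain a common nondegenerate simplex. Helly's theorem, applied to their interiors, shows that all the limit polytopes have a common interior point.

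Fix a list in which every closed ball with rational center and positive rational radius occurs infinitely often. At step $n$, keep the current ball if it lies in every consistent $\mathcal P_n(\mathcal C)$. Otherwise move to the next ball. Let $\xi_n$ be the current center.

Some ball passes this test for all large $n$, so the search stops. The final ball lies in $\mathcal P_\infty(\mathcal C_0)\subset\mathcal P$. ∎

### C. Decentralized Resilient Controllers

A correction that is small relative to the long axis of the hull can be huge relative to its short axis. Switching between solutions of the regulator equations could therefore produce a transient that leaves the hull. We avoid this by making each follower act as a scalar differential operator. The index $i$ is omitted.

Apply the Smith normal form to the matrix in Assumption 2, with $\lambda$ replaced by an indeterminate $s$. Let $d(s)$ be its last invariant factor. Then $d$ does not vanish on the spectrum of $S$, and the matrix times a suitable polynomial matrix equals $d(s)I$. The last $p$ columns of that polynomial matrix give $X(s)$ and $V(s)$ with
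$$(sI-A)X(s)=BV(s),\qquad CX(s)=d(s)I_p.\tag{5}$$
These depend only on the follower.

Choose a smooth $\varphi$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\varphi(t-n)=1$. Choose $F$ with $A+BF$ Hurwitz. The controller is
$$v(t)=\sum_n\varphi(t-n)\,\hat Y_n(t)\,d(\hat S_n)^{-1}\xi_n,\tag{6}$$
$$u^0=V(\partial)v+F\big(x-X(\partial)v\big),\qquad u=u^0-(1+t)\varsigma,\tag{7}$$
$$\varsigma(t)=B^+\Big[x(t)-x(0)-\int_0^t(Ax+Bu^0)\,ds\Big].\tag{8}$$
The $n$th term of (6) is computed at time $n-1$ and is set to zero if undefined. Thus $v$ is smooth, and its derivatives are available causally.

**Theorem 3.** Let $0<c<c^*$ and $\varepsilon\ge0$. There is one protocol that, for every system satisfying Assumptions 1–5 and $H_\varepsilon(S,R)<c$, and for every admissible attack, gives
$$e_i(t)=o(e^{\varepsilon t})$$
for all normal followers. For $\varepsilon=0$, it achieves containment, with $x_i$ and $B_i(u_i+\chi_i)$ of order $O(\|e^{St}\|)$. If also $\gamma_p>0$, then $e_i(t)=0$ for all large $t$.

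**Proof.** Use Theorem 1 at rate $c$, Theorem 2 at a rate in $(c,c^*)$, Lemma 3, and the controller (6)–(8). For large $n$, the first $\lfloor cn\rfloor$ bits are correct at time $n-1$.

*Rejection of the actuation attack.* Put $\bar\chi=B^+B\chi$. Since $B^+B\varsigma=\varsigma$,
$$\dot\varsigma=\bar\chi-(1+t)\varsigma,\qquad\ddot\varsigma=-(1+t)\dot\varsigma+\dot{\bar\chi}-\varsigma\quad\text{a.e.}$$
The first equation and $\|\bar\chi\|\le K(1+t)$ show that $\varsigma$ is bounded. The second then gives $\dot\varsigma\to0$. Also $B(u+\chi)=Bu^0+B\dot\varsigma$. By (5), $\tilde x=x-X(\partial)v$ satisfies
$$\dot{\tilde x}=(A+BF)\tilde x+B\dot\varsigma.$$
Hence
$$\tilde x\to0,\qquad y-d(\partial)v\to0.\tag{9}$$

*Location of the reference.* The matrices $e^{-\Gamma_\varepsilon t}G^{-1}\partial^mY(t)$ are polynomially bounded. Therefore (3), Lemma 3 and the Leibniz rule give
$$v=Yd(S_d)^{-1}\xi+\tilde v,\qquad e^{-\Gamma_\varepsilon t}G^{-1}\partial^m\tilde v=O(e^{-\delta t})\tag{10}$$
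for each $m$. Since $d(\partial)Y=Yd(S_d)$ and $d$ is scalar,
$$d(\partial)v=Y\xi+Ge^{\Gamma_\varepsilon t}\eta,\qquad\eta=O(e^{-\delta t}).$$
Split $\eta=\eta'+\eta''$, where $\eta'$ retains the coordinates with $\gamma_j\ge\varepsilon$. Then
$$d(\partial)v=Y\big(\xi+Z^\sharp\eta'\big)+e^{\varepsilon t}G\eta'',\qquad Z^\sharp\eta'\to0.$$
By (1), $\operatorname{Co}(t)=Y(t)\operatorname{conv}\{Px_k(0)+o(1)\}$. As $\xi$ is interior to $\mathcal P$, there is a fixed ball $\mathcal B$ centered at $\xi$ with $Y(t)\mathcal B\subset\operatorname{Co}(t)$ for large $t$. Together with (9), this gives $e_i=o(e^{\varepsilon t})$.

For $\varepsilon=0$ we have $\eta''=0$, and (10) gives $\partial^mv=O(\|e^{St}\|)$. The bounds on the state and applied input follow. If $\gamma_p>0$, then $\sigma_p(Y(t))\to\infty$. The error in (9) is then absorbed too, so $y=Y(\xi+o(1))\in\operatorname{Co}(t)$ for large $t$. ∎

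**Remark 2.** The followers need not be minimum phase. Convergence is not claimed to be uniform over attacks, since an attacker may postpone its finitely many effective lies. □

### D. Necessity of the Rate

Let $\mathcal C_0$ and $\mathcal U$ attain (2). The *cut attack* makes every compromised element send zeros and applies no actuation signal. It denies slot $m$ on link $\ell$ exactly when $\lfloor m/\tau_\ell\rfloor>\lfloor(m-1)/\tau_\ell\rfloor$. This is admissible because $T_0\ge1$.

Fix a protocol, the followers' initial states, and $i\in\mathcal U$. The behavior of $\mathcal U$ is determined by the packets entering it. Hence, over all leader models and leader initial states,
$$y_i|_{[0,n+1]}\ \text{ is one of at most }K2^{c^*n}\text{ functions}.\tag{11}$$

**Theorem 4.** Let Assumption 1 hold, let $S_d$ be cyclic, and suppose $c^*<H_\varepsilon(S,R)$ for some $\varepsilon\ge0$. There exist $\varepsilon'>\varepsilon$ and an open ball $\mathcal O\subset\mathbb R^\nu$ with the following property. Fix any protocol and any initial states with $Px_k(0)\in\mathcal O$ for all normal leaders. For almost every orthogonal $Q$, the model $(S,QR)$ under the cut attack satisfies
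$$\max_{t\in[n,n+1]}e_i(t)>e^{\varepsilon'n}\qquad\text{for all large }n.$$

**Proof.** By continuity, choose $\varepsilon'>\varepsilon$ with $H_{\varepsilon'}>c^*$. Let $\zeta$ be a cyclic vector of $S_d$. The vectors $e^{S_ds}\zeta$, $s\in[0,1]$, span $\mathbb R^\nu$, so some times $s_1,\dots,s_\nu\in[0,1]$ give a basis. Choose $\mathcal O$ around $\zeta$ so small that
$$W=[e^{S_ds_1}\zeta_1,\dots,e^{S_ds_\nu}\zeta_\nu]$$
has $\|W\|,\|W^{-1}\|\le K$ for all $\zeta_1,\dots,\zeta_\nu\in\mathcal O$. By (1), $\operatorname{Co}(t)\subset QY(t)\mathcal O$ for large $t$, uniformly in $Q$.

Call $Q$ *good at $n$* if $e_i\le e^{\varepsilon'n}$ throughout $[n,n+1]$. For such $Q$ and large $n$, the sample matrix satisfies
$$\Xi=[y_i(n+s_1),\dots,y_i(n+s_\nu)]=QY(n)W+O(e^{\varepsilon'n})$$
for some $W$ as above. No regularity of the follower's convex weights is assumed here.

Let $O_n$ contain the left singular vectors of $Y(n)$, and put
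$$\Sigma_n=\operatorname{diag}\big(\max\{\sigma_j(Y(n)),e^{\varepsilon'n}\}\big).$$
For every row vector $a$,
$$\|a\Xi\|+e^{\varepsilon'n}\|a\|\asymp\|aQY(n)\|+e^{\varepsilon'n}\|a\|\asymp\|aQO_n\Sigma_n\|,$$
with constants independent of $a,n,Q$. So if $Q$ and $Q'$ are good at $n$ and produce the same $\Xi$, then
$$\big\|\Sigma_n^{-1}O_n^{\mathrm T}Q^{\mathrm T}Q'O_n\Sigma_n\big\|\le K.$$
By Lemmas 1 and 2 and invariance of Haar measure, one value of $\Xi$ serves a set of $Q$ of outer measure at most $2^{-H_{\varepsilon'}n+O(\ln n)}$.

By (11), the matrices good at $n$ have outer measure at most $2^{(c^*-H_{\varepsilon'})n+O(\ln n)}$. This is summable. By the Borel–Cantelli lemma, almost every $Q$ is good at only finitely many $n$. ∎

**Remark 3.** The converse holds even if the followers know $S$, $R$ and the initial states, and lack only $Q$. An exceptional set is unavoidable, since a protocol could have one model built in. For $R=I$, the same proof applies to the models $(QSQ^{\mathrm T},I)$ with initial states $Qx_k(0)$, which have the same outputs. □

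**Remark 4.** Suppose Assumptions 1–5 hold and $S_d$ is cyclic. If $0<c^*<H$, the equation $H_\varepsilon=c^*$ has a unique root $\varepsilon^*\in(\gamma_p,\gamma_1)$. Theorems 3 and 4 identify $\varepsilon^*$ as the optimal error exponent. If all links share a DoS parameter $\tau$, and $c^0$ denotes (2) without DoS, the critical DoS fraction is
$$1/\tau=1-H/c^0.$$
□

### E. Containment with Fixed Weights

*Fixed-weight containment* requires $y_i-\sum_k\alpha_{ik}y_k\to0$ for some constant convex weights on the normal leaders. The weights may depend on the entire execution. Put $H^{\rm fix}=p\operatorname{tr}S/\ln2$. Call a model *simple* if it satisfies Assumption 1, is observable, and has simple eigenvalues.

**Theorem 5.**

(a) For each $0<c<c^*$, one protocol achieves fixed-weight containment for all simple models with $H^{\rm fix}<c$, under Assumptions 2 and 3 and under Assumptions 4 and 5 with $P=I$, $\nu=q$.

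(b) Let a simple model have eigenvalues with positive real parts and $H^{\rm fix}>c^*$. There are a neighborhood $\mathcal N$ of it and an open ball $\mathcal O\subset\mathbb R^q$ with the following property. Fix any protocol and initial states with $x_k(0)\in\mathcal O$. Under the cut attack, for almost every model in $\mathcal N$ and $i\in\mathcal U$, the error $y_i-\sum_k\alpha_{ik}y_k$ is unbounded for every choice of constant convex weights.

**Proof.** Write
$$Re^{St}x=\sum_{j=1}^qr_je^{\lambda_jt}\zeta_j(x).$$
By observability, each $r_j$ can be normalized to have one entry equal to $1$. Conjugate modes are normalized conjugately. The pair $(\lambda_j,r_j)$ has $p$ free entries. A real mode thus has $p$ real parameters, and a conjugate pair has $2p$.

(a) After a finite header, send the digits of each parameter of mode $j$ at a rate slightly above $\operatorname{Re}\lambda_j/\ln2$. The total rate is below $c$. By Theorem 2, the followers eventually know these parameters at time $n-1$ within $O(e^{-(\operatorname{Re}\lambda_j+\delta)n})$.

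Apply Lemma 3 to real modal coordinates, and let $\xi_{n,j}$ denote the corresponding complex coordinates of $\xi_n$. In (6), replace the factor multiplying $\varphi(t-n)$ by
$$\sum_j\hat r_je^{\hat\lambda_jt}\xi_{n,j}/d(\hat\lambda_j).$$
On $|t-n|\le1$, this differs from $\sum_jr_je^{\lambda_jt}\xi_j/d(\lambda_j)$ by $O(ne^{-\delta n})$, as does each derivative. By (9), $y_i-\sum_jr_je^{\lambda_jt}\xi_j\to0$. Finally, $\xi$ is a fixed convex combination of the normal leaders' modal coordinates.

(b) Choose a small compact neighborhood $\mathcal N$ on which $\operatorname{Re}\lambda_j\ge\mu_j>0$ and $p\sum_j\mu_j>c^*\ln2$. Choose $\mathcal O$, shrinking $\mathcal N$ if needed, so that $|\zeta_j(x)|\ge1/K$ throughout $\mathcal N\times\mathcal O$. The map $(S,R)\mapsto(\lambda_j,r_j)_j$ is a submersion into $\mathbb R^{pq}$, as one sees by fixing the eigenvectors and varying the eigenvalues and $R$.

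Call a model good at $n$ if $\|y_i(t)-Re^{St}x\|\le n$ on $[n,n+1]$ for some $x\in\mathcal O$. Take two good models with the same $y_i$ on this interval. Put $a_j=r_j\zeta_je^{\lambda_jn}$, and use primes for the second model. For $s\in[0,1]$,
$$\Big\|\sum_j(a_j-a_j')e^{\lambda_j's}+\sum_ja_j(\lambda_j-\lambda_j')\frac{e^{\lambda_js}-e^{\lambda_j's}}{\lambda_j-\lambda_j'}\Big\|\le2n.$$
The quotient is understood by continuity. For small $\mathcal N$, these $2q$ scalar functions of $s$ are uniformly close to $e^{\lambda_j^\circ s}$ and $se^{\lambda_j^\circ s}$, where $\lambda_j^\circ$ are the eigenvalues of the given model. The latter functions are linearly independent. Consequently,
$$\|a_j-a_j'\|+\|a_j\|\,|\lambda_j-\lambda_j'|\le Kn.$$
The normalizing entry of $a_j$ has modulus at least $e^{\mu_jn}/K$. Hence
$$|\lambda_j-\lambda_j'|+\|r_j-r_j'\|\le Kne^{-\mu_jn}.$$
By (11), the models good at $n$ have outer measure at most $Kn^{pq}2^{c^*n}e^{-pn\sum_j\mu_j}$, which is summable. A bounded error for some constant convex weights would make a model good at all large $n$. The Borel–Cantelli lemma completes the proof. ∎

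**Remark 5.** Always $H\le(1-1/p)H^{\rm fix}$. Replacing $S$ by $S+aI$, $a>0$, leaves $H$ unchanged and increases $H^{\rm fix}$ without bound. The error controlled in [1] is measured from a fixed convex combination, so part (b) applies to every finite-rate implementation of that objective. □

## V. Examples

### A. Example 1

The leaders of [1, Example 1] have
$$S=\begin{bmatrix}0.5&-0.4\\0.8&0.5\end{bmatrix},\qquad R=I.$$
Here $\gamma_1=\gamma_2=0.5$, so $H=0$, whereas $H^{\rm fix}=2/\ln2\approx2.89$ bit/s.

Let $f=0$, let Assumptions 2 and 3 hold, and let every follower be reachable from three noncollinear leaders. By Theorem 3, the followers enter the growing triangle in finite time and remain there. This holds for arbitrarily small positive link rates and any DoS fractions below one.

### B. Example 2

Let $R=I_3$, and let $S$ have eigenvalues $3,2,1$. Then $H=4/\ln2\approx5.77$ bit/s and $H^{\rm fix}\approx25.97$ bit/s.

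Suppose one follower hears nine leaders over links of $1$ bit/s, with $f=1$ and a common $\tau$. Assumption 4 holds with $\nu=3$, and $c^*=8(1-1/\tau)$. Under the remaining assumptions, the critical DoS fraction is $1-1/(2\ln2)\approx0.279$. At DoS fraction $1/2$, the optimal error exponent is $3-2\ln2\approx1.61$. The capacity is below the fixed-weight threshold even without DoS.

## VI. Conclusions

Under Assumptions 1–5, containment of heterogeneous followers with an unknown leader model is achievable when the residual cut capacity exceeds the sum of the gaps between the hull's growth exponents. For a cyclic dominant part, this threshold is sharp for almost every output orientation. For simple models, insisting on fixed convex weights raises it to $p\operatorname{tr}S/\ln2$.

We have not settled the case $c^*=H$, the converse for noncyclic dominant parts, or the threshold for hulls with empty interior. Assumption 4 is not claimed to be minimal when $f>0$. The protocol establishes the limiting rate, and its delay and memory have not been optimized.
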